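# Offline Policy Optimization with Detectable Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling supports offline policy search without a Markov assumption, but it can need a number of trajectories exponential in the horizon $H$. Its weights can also be inflated by avoiding bad contexts. We give one condition under which both problems disappear: at every step, a fraction $\alpha$ of any difference between hidden-state distributions is either forgotten or visible to some test in a class $\mathcal F$. No model, value function or density ratio has to be realizable, and the process need not mix. With per-step importance ratios at most $B$, we compete with every policy in a class $\Pi$ whose state distributions are $C$-covered by the data, using
$$(2HC/\epsilon)^{O(\log(2B)/\alpha^2)}\,\log(|\mathcal F||\Pi|)$$
trajectories. A lower bound shows that the exponent of $H/\epsilon$ is optimal up to a universal constant.

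## 1 Introduction

Logged data in healthcare and education rarely contain a Markov state. This makes importance sampling (IS) attractive for offline policy optimization, since its validity does not depend on the dynamics.

Liu, Flet-Berliac and Brunskill (2022) showed that an IS objective can be raised by moving weight away from contexts with poor outcomes. Their algorithm, POELA, permits only actions logged at nearby contexts, which keeps some one-step weight on every neighborhood. They prove asymptotic consistency and leave open how to penalize avoidance along a whole trajectory. Behind their work lies a larger question: when can offline policy search in a non-Markov process succeed with polynomially many trajectories?

It cannot always succeed. A process may hide a combination lock, which records past actions, never forgets them and shows nothing until the end. Existing positive results exclude locks by assuming that the whole process mixes, that there are few contexts, or that a function class is accurate to the target precision.

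We show that it suffices to exclude locks directly, by requiring that hidden information either fade or show. This covers processes that mix only within neighborhoods, and persistent patient types that are measured with noise. It also gives a boosting theorem for offline reinforcement learning: a function class that predicts one-step backups slightly better than the zero function suffices to reach any accuracy.

The proof has two parts. First, the full product of importance ratios can be replaced by its last $O(\alpha^{-2}\log(HC/\epsilon))$ factors, multiplied by a shallow decision tree of tests. Second, any short weights that avoid contexts must violate an observable balance condition. Penalizing that violation gives our algorithm.

## 2 Offline Policy Optimization

At step $h\le H$ the process has an unobserved state $z_h$ in a standard Borel space $\mathcal Z$. It emits a context $x_h\sim O_h(\cdot\mid z_h)$, receives an action $a_h$ from a finite set $\mathcal A$, and draws
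$$(r_h,z_{h+1})\sim P_h(\cdot\mid z_h,x_h,a_h),\qquad r_h\in[0,1].$$
We observe $o_h=(x_h,a_h,r_h)$. Every contextual decision process has this form, with $z_h$ the history. An MDP has $x_h=z_h$. The learner knows nothing about $\mathcal Z$, $O$ or $P$.

A policy maps the step and current context to an action distribution. Its value is $v^\pi=\mathbb E_\pi\sum_h r_h$. We have a finite policy class $\Pi$ and $n$ independent trajectories from a known behavior policy $\mu$. Write
$$W_h=\frac{\pi_h(a_h\mid x_h)}{\mu_h(a_h\mid x_h)},\qquad W_{t:s}=W_t\cdots W_s .$$

**Assumption 1 (Overlap).** For every $\pi\in\Pi$ and every $h$, $\pi_h\le B\mu_h$.

Let $d_h^\pi$ be the law of $z_h$ under $\pi$. Let $\|\cdot\|$ be the total variation norm, scaled so that probability measures have norm one. The mass of $\pi$ left uncovered at level $C\ge1$ is
$$u_C(\pi)=\max_h\|(d_h^\pi-Cd_h^\mu)_+\| .$$
In an MDP, $u_C(\pi)=0$ is single-policy concentrability. It allows the trajectory ratio $W_{1:H}$ to be as large as $B^H$.

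Finally, $\mathcal F$ is a finite class of *tests* $g(o)\in[-1,1]$. We enlarge it, if needed, so that it contains the constant $1$ and the reward and is closed under negation.

## 3 Related Work

Swaminathan and Joachims (2015) identified propensity overfitting in bandits. Their self-normalized estimator, like POELA, uses full-trajectory ratios when applied to sequential problems. Marginalized IS avoids these ratios by learning state weights in an MDP (Liu et al., 2018; Uehara et al., 2020; van der Laan and Kallus, 2026). Our penalty is a multi-step form of the balance equations in that literature. There, suitable weights or value functions are assumed to be realizable. We prove that our weight class contains them.

For hidden states, the closest result is that of Hu and Wager (2023). They obtain minimax evaluation rates by truncating the IS product when the entire state mixes, and they name policy learning as future work. Chaudhari et al. (2024) truncate without bias when an abstraction has finite Markov order. Finite-window methods (Kara and Yüksel, 2022; Golowich et al., 2022; Jordan and Kamgarpour, 2026) enumerate sequences of recent contexts. Future-dependent value functions (Uehara et al., 2023; Zhang and Jiang, 2024) allow rich contexts, but assume realizability, completeness and coverage of beliefs. Within their own settings, these methods can have better exponents than ours.

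With misspecified function classes, standard guarantees retain an additive error that does not vanish with more data (Jin et al., 2020; Xie et al., 2021). Trajectories, coverage and value realizability together still permit exponentially hard evaluation problems (Jia et al., 2024).

We borrow several ideas. Our condition has the form of a Doeblin–Fortet (1937) inequality, and is a quantitative version of detectability in nonlinear filtering (van Handel, 2009). Square-root potentials were used for decision-tree boosting by Kearns and Mansour (1999) and for belief contraction by Golowich et al. (2022). The latter obtain an exponential rate of order $\alpha^4$ when every hidden difference is visible. Our lower bound combines a lock, as in Hu and Wager, with posterior matching (Shayevitz and Feder, 2011).

## 4 Short Weights and Context Avoidance

**Example 1.** A patient is either well or ill, and starts well. At each step a marker reports the condition correctly with probability $3/4$, independently. The action *maintain* preserves the condition, and *switch* redraws it uniformly. The only reward is $1$ for being well at step $H$. The behavior policy is uniform.

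Let $\pi_1$ always maintain, and let $\pi_2$ switch once and then maintain. Their values are $1$ and $1/2$.

A logged trajectory matches a given one of these policies with probability $2^{-H}$. Both actions are eligible everywhere, so POELA's constraint is inactive. Reweighting only the last $L\le H/2$ steps gives both policies a value near $1/2$. So does a Markov model fitted to the markers.

Accurate short weights nevertheless exist. For $h\ge2L$,
$$w_h=2\,W_{h-L:h-1}\,\mathbf 1\{\text{most of the last $L$ markers say well}\}$$
reproduces the state law of $\pi_1$ up to $e^{-\Omega(L)}$. However, attaching the same weights to $\pi_2$ also gives it an estimated value near $1$, because the ill patients are dropped. This is the avoidance described by Liu et al. (2022).

The avoidance can be detected. Weights for $\pi_2$ should begin with half the patients ill. If they end with none, then at some step the passage from $w_hW_h$ to $w_{h+1}$ changes a weighted marker frequency by $\Omega(1/H)$.

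## 5 Policy Optimization with BAlanced Neighborhoods

Fix a window length $L\ge1$. For $h\ge2$, put $t=\max(1,h-L)$. A *history neighborhood* is a soft indicator
$$\chi=\prod_{s=t}^{h-1}\frac{1+g_s(o_s)}2,\qquad g_s\in\mathcal F .$$
A sequence $w=(w_1,\dots,w_H)$ is *admissible* for $\pi$ if $w_1=1$ and, for $h\ge2$,
$$w_h=W_{t:h-1}\sum_\chi\theta_{h,\chi}\,\chi,\qquad \theta_{h,\chi}\ge0,\quad\sum_\chi\theta_{h,\chi}\le4^L .$$
Its weighted return and *imbalance* are
$$v(\pi,w)=\sum_h\mathbb E_\mu[w_hW_hr_h],$$
$$b(\pi,w)=\max_{\substack{1\le h<s\le\min(H,h+L)\\ g\in\mathcal F}}\Big|\mathbb E_\mu\big[(w_{h+1}-w_hW_h)\,W_{h+1:s}\,g(o_s)\big]\Big| .$$
An empty maximum is zero. The imbalance compares the weight arriving at step $h+1$ with the weight leaving it, through every test over the next $L$ steps. Let $\hat v$ and $\hat b$ be the same quantities with sample means in place of expectations.

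> **Algorithm 1 (POBAN).** Input: the data, $\Pi$, $\mathcal F$, $\mu$ and $L$.
>
> 1. For each $\pi\in\Pi$, compute $J(\pi)=\max_{w\text{ admissible}}\{\hat v(\pi,w)-7H^3\,\hat b(\pi,w)\}$.
> 2. Return $\hat\pi\in\arg\max_\pi J(\pi)$.

Step 1 is a linear program in the coefficients $\theta$.

## 6 Analysis

Let $\sigma$ be a finite signed measure on $\mathcal Z$. Write $\sigma T_h^\pi$ for the measure of $z_{h+1}$ obtained by starting from $\sigma$ at step $h$ and following $\pi$. Write
$$\langle\sigma,g\rangle_h^\pi=\int\mathbb E_\pi[g(o_h)\mid z_h=z]\,\sigma(dz).$$

**Assumption 2 (Detectable memory).** There is $\alpha\in(0,1]$ such that, for all $\pi\in\Pi$, $h<H$ and $\sigma$ with $\sigma(\mathcal Z)=0$,
$$\underbrace{\|\sigma\|-\|\sigma T_h^\pi\|}_{\text{forgotten}}\;+\;\underbrace{\max_{g\in\mathcal F}|\langle\sigma,g\rangle_h^\pi|}_{\text{seen}}\;\ge\;\alpha\|\sigma\| .$$

Different differences $\sigma$ may satisfy this for different reasons and with different tests. All proofs are in the appendices.

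**Proposition 1.** Let $\Phi$ be a finite class of maps from contexts to $N$ neighborhoods. Each of the following, holding at every step, implies Assumption 2 for every policy.

**(a) Local mixing.** For some $\phi\in\Phi$, the next-state laws from $(z,x,a)$ and $(z',x',a)$ have a common part of mass $\alpha$ whenever $\phi(x)=\phi(x')$.

**(b) Noisy measurement.** For some $\phi\in\Phi$, any two state laws $\beta,\beta'$ induce laws of $\phi(x)$ at distance at least $\alpha\|\beta-\beta'\|$.

**(c) Weak Bellman completeness.** For every measurable $f:\mathcal Z\to[-1,1]$, some $g\in\mathcal F$ satisfies, at all $(z,x,a)$,
$$\big|\mathbb E[f(z_{h+1})\mid z,x,a]-g(x,a)\big|\le1-\alpha .$$

In (a) and (b) one can take $\log|\mathcal F|=O(N|\mathcal A|+\log|\Phi|)$.

In (c), the zero function already achieves error $1$, so any fixed improvement suffices.

For example, suppose an MDP has $\|P_h(\cdot\mid x,a)-\varphi(x,a)^\top\nu_h\|\le1-2\alpha$. Here the features are known with $\|\varphi\|_2\le1$, and the unknown measures satisfy $\|\nu_h(f)\|_2\le\sqrt d$ whenever $|f|\le1$. Clipped linear functions with coefficients in an $\alpha$-net satisfy (c), with $\log|\mathcal F|=O(d\log(2d/\alpha))$. A linear model with error $0.99$ at every step is therefore covered.

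The first theorem shows that accurate short weights always exist. Define $[w_h](A)=\mathbb E_\mu[w_h\mathbf 1\{z_h\in A\}]$.

**Theorem 1 (Short weights).** Under Assumptions 1 and 2, for every $\pi\in\Pi$ and $1\le C\le2^L$, some admissible $w$ satisfies
$$\max_h\big\|[w_h]-d_h^\pi\big\|\le\sqrt C\,e^{-\alpha^2L/162}+u_C(\pi).$$

The second shows that balanced weights cannot profit from avoidance. It requires no coverage.

**Theorem 2 (Balance).** Under Assumptions 1 and 2, for every $\pi\in\Pi$ and every admissible $w$,
$$|v(\pi,w)-v^\pi|\le7H^3\,b(\pi,w)+2H^2e^{-\alpha L}.$$

Together they give the main result. Put $\iota=\log(2H^2|\Pi||\mathcal F|/\delta)$.

**Theorem 3 (Policy optimization).** Under Assumptions 1 and 2, with probability at least $1-\delta$, simultaneously for all $\pi\in\Pi$ and $C\ge1$,
$$v^\pi-v^{\hat\pi}\le30H^3\Big(\sqrt C\,e^{-\alpha^2L/162}+u_C(\pi)+(2B)^{3L}\sqrt{\iota/n}\Big).$$

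**Corollary 1.** Let $\epsilon\in(0,1]$ and $L=\lfloor\log(n/\iota)/(12\log(2B))\rfloor$. If
$$n\ge\iota\,\big(61H^3\sqrt C/\epsilon\big)^{1944\log(2B)/\alpha^2},$$
then with probability at least $1-\delta$, we have $v^{\hat\pi}\ge v^\pi-\epsilon$ for every $\pi\in\Pi$ with $u_C(\pi)=0$.

This choice of $L$ uses neither $\alpha$ nor $C$. The bound does not depend on the number of states or contexts.

The behavior policy may also be estimated. Suppose $\hat\mu$ is fitted on separate data, with $\mathbb E_\mu\|\hat\mu_h(\cdot\mid x_h)-\mu_h(\cdot\mid x_h)\|_1\le\zeta$ for all $h$. With ratios $\min\{\pi/\hat\mu,B\}$, Theorem 3 holds after replacing $\sqrt{\iota/n}$ by $\sqrt{\iota/n}+2\zeta$.

Under local mixing, it is enough to cover neighborhood–action pairs, which are the objects that define eligible actions.

**Proposition 2.** Suppose Assumption 1 and condition (a) hold. Suppose also that, at every step, each pair $(\phi(x),a)$ is at most $C_0$ times as likely under $\pi$ as under $\mu$. Then for every $k\ge1$, $u_C(\pi)\le(1-\alpha)^k$ with $C=kC_0B^{k-1}$.

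Taking $k=\lceil\alpha^{-1}\log(90H^3/\epsilon)\rceil$ in Theorem 3 gives a sample size polynomial in $C_0H/\epsilon$ for fixed $\alpha$ and $B$.

Finally, the exponent in Corollary 1 has the right order.

**Theorem 4 (Lower bound).** Let $m\ge4$ be even, $\alpha=1/(2\sqrt m)$, $B\ge2$, $1\le k<H$, and
$$\epsilon<\tfrac14\big\lfloor H/(k+1)\big\rfloor\,e^{-k/(m-2)} .$$
There are two processes with common $\mu,\Pi,\mathcal F$ that satisfy Assumptions 1 and 2, with $|\Pi|=2$, $\log|\mathcal F|=O(m^2)$ and $u_2(\pi)=0$ for both policies. If $n\le B^k/(2H)$, every algorithm has regret above $\epsilon$ with probability at least $1/4$ in one of them.

For fixed $\alpha,\epsilon$ and large $H$, the choice $k=\lfloor\frac m4\log(H/\epsilon)\rfloor$ is allowed. The required sample size is then at least
$$\frac1{2BH}\,(H/\epsilon)^{\log B/(16\alpha^2)} .$$
For small $\alpha$ and constant $C\ge2$, the minimax exponent is therefore $\Theta(\log B/\alpha^2)$. Taking $k=H-1$ and $m\in\{H+1,H+2\}$ shows that the exponential cost returns at $\alpha\asymp H^{-1/2}$, already for $\epsilon=1/11$.

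## 7 Discussion & Conclusion

Offline policy search in a non-Markov process needs only polynomially many trajectories when hidden information keeps fading or showing. Short weights remove the exponential variance, and balance across steps prevents context avoidance.

The result is statistical, and we report no experiments. The linear program has about $H|\mathcal F|^L$ variables, and the constants in the exponent are large. Assumption 2 concerns the hidden state and cannot in general be checked from the logs. Theorem 4 is a worst-case bound and does not make that assumption necessary for each individual process. An efficient algorithm, and an extension to policies with unbounded memory, remain open.

## Appendix

Appendix A constructs the processes of Theorem 4. Appendix B proves the remaining statements.

## A A Counter Example: Proof of Theorem 4

**The rank map.** Let $\mathcal Z=\{1,\dots,m\}$. In state $z$, the context $x$ is a uniformly random subset of size $m/2$ containing $z$. If $z$ is the $i$-th smallest element of $x$, the *rank map* draws $z'$ uniformly from $\{2i-1,2i\}$. It has two properties.

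First, if $z$ is uniform, then $i$ is uniform given $x$. Hence $z'$ is uniform and independent of $x$.

Second, $\mathbb E[i-1\mid z]=(z-1)\frac{m/2-1}{m-1}$. For $f(z)=\frac{2z-m-1}{m-1}\in[-1,1]$, this gives
$$\mathbb E[f(z')\mid z]=\lambda f(z),\qquad\lambda=\frac{m-2}{m-1}\ge e^{-1/(m-2)} .$$

**The processes.** The actions are $0$ and $1$, and the two processes are indexed by $\omega\in\{\pm1\}$. An episode has $K=\lfloor H/(k+1)\rfloor$ rounds of $k+1$ steps. Each round starts from a fresh uniform state.

- At its first step, action $1$ draws the next state uniformly from the upper half of $\mathcal Z$, and action $0$ from the lower half. The behavior policy is uniform.
- At each of the other $k$ steps, action $1$ applies the rank map and action $0$ draws a fresh uniform state. The behavior policy takes action $1$ with probability $1/B$.
- The state $z'$ produced at the last step is used only to draw that step's reward, which is Bernoulli with mean $(1+\omega f(z'))/2$.

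All other rewards are zero. Any leftover steps use fresh uniform states and uniform behavior. For $j\in\{0,1\}$, policy $\pi_j$ takes action $j$ at the start of each round and action $1$ otherwise.

Assumption 1 holds. Every $d_h^\mu$ is uniform. Since the rank map preserves the uniform law, $d_h^{\pi_j}\le2d_h^\mu$.

**Detectability.** Use the tests $x\mapsto\operatorname{sign}(\sum_{i\in x}c_i)$ for $c\in\mathbb R^m$. There are $2^{O(m^2)}$ of them (Cover, 1965). For $\sigma$ of total mass zero, the largest test moment is at least $\mathbb E|2\sigma(x)|$, where $x$ is a uniform subset of size $m/2$.

Generate $x$ by drawing a uniform perfect matching and choosing one endpoint of each pair at random. Then $2\sigma(x)$ is a sum of the $m/2$ pair differences with independent signs. Khinchin's inequality states that $\mathbb E|\sum_\ell\varepsilon_\ell c_\ell|\ge\|c\|_2/\sqrt2$ (Szarek, 1976). Combining it with Cauchy–Schwarz,
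$$\mathbb E|2\sigma(x)|\ge\frac1{\sqrt m}\,\mathbb E\sum_{\text{pairs }\{i,j\}}|\sigma_i-\sigma_j|=\frac{\sum_{i,j}|\sigma_i-\sigma_j|}{2(m-1)\sqrt m}\ge\frac{\|\sigma\|}{2\sqrt m}.$$
The last step uses $\sum_j(\sigma_i-\sigma_j)=m\sigma_i$. Thus Assumption 2 holds.

**Values.** The mean of $f$ on the upper half is at least $1/2$, and on the lower half it is the negative of that number. The better policy therefore has value at least $K/2+K\lambda^k/4$.

The dynamics do not depend on $\omega$, so the two values of any policy sum to $K$. Since $\epsilon<K\lambda^k/4$, no policy has regret at most $\epsilon$ in both processes.

**Indistinguishability.** Suppose action $0$ occurs in one of the last $k$ steps of a round. By the first property of the rank map and induction, the final $z'$ is uniform given all contexts and actions of that round. Its reward is then a fair coin for either $\omega$.

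The two datasets can therefore be coupled to agree except with probability $nKB^{-k}\le1/2$. The two success probabilities of any algorithm sum to at most $3/2$, so one of them is at most $3/4$. ∎

## B Proofs of Section 6

We drop the superscript $\pi$ when the policy is fixed, and write $\operatorname{sd}$ for standard deviation.

### B.1 One test contracts the standard deviation

**Lemma 1.** Draw $z$ from any law and run step $h<H$ of $\pi\in\Pi$, obtaining $(o,z')$. Let $X$ be a bounded function of $z$. For $g\in\mathcal F$, draw $Y\in\{\pm1\}$ with conditional mean $g(o)$, and put $X^+=\mathbb E[X\mid z',Y]$. Under Assumption 2, some $g\in\mathcal F$ gives
$$\mathbb E\operatorname{sd}(X^+\mid Y)\le(1-\alpha^2/162)\operatorname{sd}(X).$$

*Proof.* The claim is trivial for constant $X$, so normalize to $\mathbb EX=0$ and $\mathbb EX^2=1$. Define
$$\kappa=1-\min_{g\in\mathcal F}\mathbb E\operatorname{sd}(X^+\mid Y).$$
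We bound both terms of Assumption 2 by multiples of $\sqrt{2\kappa}$.

*The forgotten part.* Let $X'=\mathbb E[X\mid z']$ and $\Delta=\|X-X'\|_2$. The constant test gives $1-\kappa\le\sqrt{1-\Delta^2}\le1-\Delta^2/2$, so $\Delta\le\sqrt{2\kappa}$. By Cauchy–Schwarz,
$$\mathbb E|X-X'|\le\sqrt{2\kappa},\qquad\mathbb E|X^2-X'^2|\le2\sqrt{2\kappa}.\tag{1}$$

Let $\psi$ be either $X$ or $X^2-1$, and let $\psi'$ be the same function of $X'$. The measure $\sigma(A)=\mathbb E[\psi\mathbf 1\{z\in A\}]$ has mass zero and norm $\mathbb E|\psi|$. Since $\psi'$ is a function of $z'$,
$$\|\sigma T_h\|=\mathbb E\big|\mathbb E[\psi\mid z']\big|\ge\mathbb E|\psi'|-\mathbb E|\psi-\psi'|\ge\|\sigma\|-2\,\mathbb E|\psi-\psi'|.\tag{2}$$

*The seen part.* Fix any test $g$. Put $M=\mathbb E[X\mid Y]$ and $S=\operatorname{sd}(X\mid Y)$, so that $\mathbb E(M^2+S^2)=1$. Jensen's inequality gives $S\ge\operatorname{sd}(X^+\mid Y)$, hence $\mathbb ES\ge1-\kappa$. For the vectors $U=(M,S)$ and $e=(0,1)$,
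$$\mathbb E|U-e|^2=2-2\,\mathbb ES\le2\kappa,\qquad\mathbb E|U+e|^2\le4 .$$
We have $\mathbb E[\psi g]=\mathbb E[\psi Y]$ and $M^2+S^2-1=(U-e)\cdot(U+e)$. Therefore
$$|\mathbb E[Xg]|\le\mathbb E|M|\le\sqrt{2\kappa},\qquad|\mathbb E[(X^2-1)g]|\le\mathbb E|M^2+S^2-1|\le2\sqrt{2\kappa}.\tag{3}$$

*Conclusion.* Apply Assumption 2 to both choices of $\psi$. By (1)–(3),
$$\alpha\,\mathbb E|X|\le3\sqrt{2\kappa},\qquad\alpha\,\mathbb E|X^2-1|\le6\sqrt{2\kappa}.$$
Every real $x$ satisfies $|x|+|x^2-1|\ge1$. Adding the two bounds gives $\alpha\le9\sqrt{2\kappa}$, that is, $\kappa\ge\alpha^2/162$. ∎

### B.2 Proof of Theorem 1

For $h\le L+1$, the weight $w_h=W_{1:h-1}$ is admissible and exact.

For larger $h$, put $t=h-L$. Let $Q$ be the law that follows $\mu$ before step $t$ and $\pi$ from step $t$ onward. Define
$$X=\min\Big\{\frac{\mathrm d d_t^\pi}{\mathrm d d_t^\mu}(z_t),\,C\Big\},$$
where the density exists by Assumption 1. Then $\operatorname{sd}(X)\le\sqrt C$. Transition kernels do not increase total variation, so the measure
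$$\nu(A)=\mathbb E_Q[X\mathbf 1\{z_h\in A\}]$$
is within $u_C(\pi)$ of $d_h^\pi$.

We choose tests and draw their outcomes $Y_t,\dots,Y_{h-1}$ in order. Put $X_s=\mathbb E_Q[X\mid z_s,Y_{t:s-1}]$. For each value $y$ of $Y_{t:s-1}$ with positive probability, apply Lemma 1 to $X_s$ under the conditional law of $z_s$. Call the resulting test $g_y$, and use it to draw $Y_s$. For other values of $y$, choose any test.

Given $(z_s,Y_{t:s-1})$, the triple $(o_s,z_{s+1},Y_s)$ is independent of $z_t$. Hence
$$X_{s+1}=\mathbb E_Q[X_s\mid z_{s+1},Y_{t:s}],$$
which is the variable $X^+$ of the lemma. Averaging over $y$ and iterating gives, with $Y=Y_{t:h-1}$,
$$\mathbb E_Q\operatorname{sd}(X_h\mid Y)\le\sqrt C\,e^{-\alpha^2L/162}.$$

Let $\theta(y)=\mathbb E_Q[X\mid Y=y]\in[0,C]$, with $\theta(y)=0$ on null outcomes. Set
$$w_h=W_{t:h-1}\sum_{y\in\{\pm1\}^L}\theta(y)\prod_{s=t}^{h-1}\frac{1+y_s\,g_{y_{t:s-1}}(o_s)}2 .$$
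This weight is admissible, because $\mathcal F=-\mathcal F$ and $\sum_y\theta(y)\le2^LC\le4^L$.

The product is the probability of $Y=y$ given the trajectory. Thus $[w_h](A)=\mathbb E_Q[\theta(Y)\mathbf 1\{z_h\in A\}]$. Also, $\nu(A)=\mathbb E_Q[X_h\mathbf 1\{z_h\in A\}]$ and $\theta(Y)=\mathbb E_Q[X_h\mid Y]$. Consequently
$$\|[w_h]-\nu\|\le\mathbb E_Q|X_h-\theta(Y)|\le\mathbb E_Q\operatorname{sd}(X_h\mid Y).$$
The triangle inequality finishes the proof. ∎

### B.3 Proof of Theorem 2

Write $b=b(\pi,w)$ and $\sigma_h=[w_{h+1}]-[w_h]T_h$. The weight $w_h$ depends only on observations before step $h$, and the hidden state is Markov. Hence
$$\mathbb E_\mu\big[(w_{h+1}-w_hW_h)W_{h+1:s}\,g(o_s)\big]=\langle\sigma_hT_{h+1}\cdots T_{s-1},\,g\rangle_s .\tag{4}$$

Let $V_h(z)\in[0,H]$ be the value of $\pi$ from state $z$ at step $h$, with $V_{H+1}=0$. The mean reward at step $h$ is $V_h-T_hV_{h+1}$. Telescoping, with $w_1=1$, gives
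$$v(\pi,w)-v^\pi=\sum_{h<H}\sigma_h(V_{h+1}).\tag{5}$$

Taking $g=1$ in (4) gives $|\sigma_h(\mathcal Z)|\le b$. The nonnegative measures $[w_h]$ therefore have mass at most $1+Hb$, and $\|\sigma_h\|\le2+2Hb$.

Fix $h$. Shrink the larger of the positive and negative parts of $\sigma_h$ until the total mass is zero. The resulting $\sigma$ has $\|\sigma\|\le\|\sigma_h\|$ and $\|\sigma-\sigma_h\|\le b$. Its test moments in (4) are at most $2b$ in absolute value. We bound $|\sigma_h(V_{h+1})|$ in three parts.

- Replacing $\sigma_h$ by $\sigma$ costs at most $Hb$.
- The reward is a test, so steps $h+1,\dots,\min(H,h+L)$ contribute at most $2Hb$.
- If $h+L<H$, applying Assumption 2 at each of these $L$ steps gives
$$\|\sigma T_{h+1}\cdots T_{h+L}\|\le(1-\alpha)^L(2+2Hb)+2Lb\le2e^{-\alpha L}+4Hb .$$
The remaining rewards contribute at most $H$ times this quantity.

Thus $|\sigma_h(V_{h+1})|\le7H^2b+2He^{-\alpha L}$. Summing in (5) proves the theorem. ∎

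### B.4 Proof of Theorem 3 and Corollary 1

*Concentration.* Consider the functions $\chi\,W_{t:s}\,g(o_s)$, where $\pi\in\Pi$, $g\in\mathcal F$, $h\le s\le\min(H,h+L)$, $t=\max(1,h-L)$, and $\chi$ is a history neighborhood at step $h$ (with $\chi=1$ for $h=1$). There are at most $H^2|\Pi||\mathcal F|^{L+1}$ of them, each bounded by $B^{2L+1}$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their sample means are accurate to $B^{2L+1}\sqrt{2(L+1)\iota/n}$. The coefficients of each weight sum to at most $4^L$, and $\sqrt{2(L+1)}\le2^L$. With $\xi=(2B)^{3L}\sqrt{\iota/n}$, we obtain
$$|\hat v(\pi,w)-v(\pi,w)|\le H\xi,\qquad|\hat b(\pi,w)-b(\pi,w)|\le2\xi\tag{6}$$
for all policies and all admissible weights.

*No policy is overvalued.* By (6) and Theorem 2, every $\pi\in\Pi$ satisfies
$$J(\pi)\le v^\pi+15H^3\xi+2H^2e^{-\alpha L}.\tag{7}$$

*Covered policies are not undervalued.* If $C>2^L$, the claimed bound exceeds $H$ and is trivial. Otherwise put $\eta=\sqrt C\,e^{-\alpha^2L/162}+u_C(\pi)$ and take the weights of Theorem 1. They satisfy $|v(\pi,w)-v^\pi|\le H\eta$. Since $\|\sigma_h\|\le2\eta$, equation (4) gives $b(\pi,w)\le2\eta$. By (6),
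$$J(\pi)\ge v^\pi-15H^3(\eta+\xi).\tag{8}$$

Combine (7) for $\hat\pi$ with (8) for $\pi$, and use $J(\hat\pi)\ge J(\pi)$ and $e^{-\alpha L}\le\eta$. This gives $v^\pi-v^{\hat\pi}\le30H^3(\eta+\xi)$, which is Theorem 3.

For Corollary 1, the stated $n$ ensures $L\ge1$. The choice of $L$ gives
$$\xi\le(\iota/n)^{1/4},\qquad e^{-\alpha^2L/162}\le1.01\,(\iota/n)^{\alpha^2/(1944\log(2B))}.$$
The regret is then at most $61H^3\sqrt C\,(\iota/n)^{\alpha^2/(1944\log(2B))}\le\epsilon$. ∎

*Estimated behavior policy.* Put $\hat W=\min\{\pi/\hat\mu,B\}$, with $0/0=0$. Checking the clipped and unclipped cases gives $\mu|\hat W-W|\le B|\hat\mu-\mu|$. Replacing up to $2L+1$ factors therefore changes each mean above by at most $(2L+1)B^{2L+1}\zeta$. So (6) holds with $\xi$ increased by $2(2B)^{3L}\zeta$, where the population quantities use the true ratios and the same coefficients. The rest of the proof is unchanged.

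### B.5 Proof of Proposition 1

Let $\tilde\sigma$ be the signed measure that $\sigma$ induces on triples $(z,x,a)$. Then $\|\tilde\sigma\|=\|\sigma\|$. For (a) and (b), let $\mathcal F$ contain every $\pm1$-valued function of the cell $c=(\phi(x),a)$, for every $\phi\in\Phi$. The seen term is then at least $\sum_c|\tilde\sigma(c)|$.

**(a)** Within each cell, pair equal amounts of positive and negative mass, leaving $|\tilde\sigma(c)|$ unpaired. After one transition, the norm of the paired part shrinks by a factor $1-\alpha$. Hence
$$\|\sigma T_h\|\le(1-\alpha)\|\sigma\|+\sum_c|\tilde\sigma(c)| .$$

**(b)** The seen term is at least $\alpha\|\sigma\|$, and the forgotten term is nonnegative.

**(c)** Choose $f$ with $|f|\le1$ and $(\sigma T_h)(f)=\|\sigma T_h\|$. The corresponding test gives $\|\sigma T_h\|\le\langle\sigma,g\rangle_h+(1-\alpha)\|\sigma\|$. ∎

### B.6 Proof of Proposition 2

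By Assumption 1, if $\beta\le K d_s^\mu$ for a constant $K$, then $\beta T_s\le KB\,d_{s+1}^\mu$. This settles the steps $h\le k$.

Now let $0\le\beta\le d_s^\pi$, and let $p_c$ be the mass it places on cell $c$ under $\pi$. Let $q_c$ be the behavior probability of $c$, and let $\bar P_c$ be the behavior law of $z_{s+1}$ given $c$. Then $p_c\le C_0q_c$.

By (a) and convexity of total variation, the next-state measure coming from cell $c$ shares mass at least $\alpha p_c$ with $p_c\bar P_c$. Moreover $\sum_cp_c\bar P_c\le C_0d_{s+1}^\mu$. Thus $\beta T_s$ splits into a part bounded by $C_0d_{s+1}^\mu$ and a nonnegative remainder of mass at most $(1-\alpha)\|\beta\|$. The remainder is at most $d_{s+1}^\pi$, so the argument can be repeated on it.

Starting from $d_{h-k}^\pi$ and repeating $k$ times, $d_h^\pi$ is at most $C_0(1+B+\dots+B^{k-1})\,d_h^\mu$ plus a remainder of mass at most $(1-\alpha)^k$. ∎
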